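\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\KK}{\mathbb K}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Qna}{Q_{\mathrm{na}}}
\newcommand{\reg}{\mathsf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Channel Certification in Diamond Distance:\\
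The Optimal Universal Lower Bound,\\ and Instance Optimality at Low Kraus Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of queries needed to decide whether a blackbox channel equals a fixed channel $\cN$ or is $\eps$-far from it in diamond distance. Here $\cN$ has input dimension $d$ and output dimension $m\ge2$, and $0<\eps\le1$. Rosenthal, Aaronson, Subramanian, Datta and Gur proved that every $\cN$ requires $\Omega(\sqrt d/\eps)$ queries, and conjectured $\Omega(d/\eps)$. We prove the stronger bound
\[
\Omega\big(d/\eps+\kappa d/\eps^2\big)
\]
against testers with ancillae, coherence and adaptivity. The parameter $\kappa$ is the diamond distance, capped at $1$, from $\cN$ to the channels that apply a unitary and then discard a subsystem.

We match this bound up to a constant factor, with a non-adaptive tester, for every channel whose Kraus rank $r$ satisfies $r^2\log^3(2r)=O(d)$. We also determine the best lower bound that holds for all channels of given dimensions: it is $\Theta(d/\eps)$ if $m$ divides $d$, and $\Theta(d/\eps^2)$ otherwise.
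\end{abstract}

\section{Introduction}

In \emph{channel certification}, a tester knows a channel $\cN:\C^{d\times d}\to\C^{m\times m}$ and can query an unknown channel $\cM$ of the same dimensions. It must accept if $\cM=\cN$ and reject if $\norm{\cM-\cN}_\diamond\ge\eps$, in each case with probability at least $2/3$. Let $Q(\cN,\eps)$ be the least number of queries that suffices with ancillae, coherence and adaptivity. Let $\Qna(\cN,\eps)\ge Q(\cN,\eps)$ be the same quantity without adaptivity. \emph{Throughout, $m\ge2$ and $0<\eps\le1$.}

Rosenthal, Aaronson, Subramanian, Datta and Gur~\cite[Theorem 1.1]{RAS} showed that no target is easy: $Q(\cN,\eps)=\Omega(\sqrt d/\eps)$ for every $\cN$. They conjectured that $\Omega(d/\eps)$ holds for every $\cN$, and proved this for channels that always output the same pure state. The general upper bound is $O(d^2m/\eps^2)$, obtained by combining results of Fawzi, Flammarion, Garivier and Oufkir~\cite{FFGO} and of B\u{a}descu, O'Donnell and Wright~\cite{BOW}.

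Later work has treated particular targets. Chen, Wang and Zhang~\cite{CWZ} proved that $Q=\Theta(d/\eps)$ for unitary channels, deriving the lower bound from the faulty oracle theorem of Regev and Schiff~\cite{RS}. Ghosh, Jackson and Datta~\cite{GJD} proved that $Q=\Omega(dm/\eps^2)$ and $\Qna=\Omega((d^{3/2}m+d^2)/\eps^2)$ for the completely depolarizing channel. Their summary of known results~\cite[Table 1]{GJD} still lists $\Omega(\sqrt d/\eps)$ for a general target.

We prove the conjecture in a stronger form that depends on the target. We then show that this form is the true complexity of every target whose Kraus rank is at most about $\sqrt d$.

\subsection{A lower bound for every channel}

Following~\cite{RAS}, but allowing a change of input basis, we call a channel an \emph{erasure channel} if it has the form $X\mapsto\tr_{\reg F}(UXU^\dagger)$ for a unitary $U:\C^d\to\C^m\otimes\reg F$. Erasure channels exist only if $m$ divides $d$. When $m=d$ they are the unitary channels.

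\begin{dfn}[Distance to erasure]
Let $\kappa(\cN)=\min\{1,\min_{\mathcal E}\norm{\cN-\mathcal E}_\diamond\}$, where $\mathcal E$ ranges over erasure channels. If $m$ does not divide $d$, let $\kappa(\cN)=1$.
\end{dfn}

\begin{restatable}[Lower bound for every channel]{thm}{mainlb}\label{thm:lb}
For all channels $\cN:\C^{d\times d}\to\C^{m\times m}$ with $m\ge2$, and all $0<\eps\le1$,
\[
Q(\cN,\eps)\ge\max\left\{\frac{d}{18\,\eps},\ \frac{\kappa(\cN)\,d}{6912\,\eps^2}\right\}.
\]
\end{restatable}

The first term is the conjectured bound. Both terms come from one construction. We take a Stinespring isometry of $\cN$ and tilt the image of a single input vector out of its range, with a random phase. After averaging over the phase, a query merely damps that input vector, and the progress measure of Regev and Schiff~\cite{RS} applies. For the second term we show that a small tilt by angle $\theta$ can move the channel by $\Omega(\sqrt\kappa\,\theta)$.

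The theorem concerns queries to the channel itself, as in~\cite{RAS}. If a circuit implementing $\cM$ can also be run backward, then $O(\sqrt d/\eps)$ queries suffice for unitary targets~\cite{CWZ}.

\subsection{Matching upper bounds}

\begin{restatable}[Upper bound in terms of Kraus rank]{thm}{rankub}\label{thm:rank}
Every channel $\cN$ of Kraus rank $r$ satisfies $\Qna(\cN,\eps)=O((d+r^2)/\eps^2)$.
\end{restatable}

The tester checks that the Kraus operators of $\cM$ nearly lie in the span of those of $\cN$, and then compares the two channels within that span. A suitable input state makes the cost of the second step independent of $d$ and $m$. For small $\kappa$, entangling the queries gives a better bound.

\begin{restatable}[Upper bound in terms of Kraus rank and $\kappa$]{thm}{mainub}\label{thm:ub}
Every channel $\cN$ of Kraus rank $r$ satisfies
\[
\Qna(\cN,\eps)=O\left(\big(d+r^2\log^3(2r)\big)\Big(\frac1\eps+\frac{\kappa(\cN)}{\eps^2}\Big)\right).
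\]
\end{restatable}

To prove this we split $\cM-\cN$ into a dissipative part and a Hamiltonian part. The preceding tester handles the dissipative part. Random error-correcting codes detect the Hamiltonian outside a subspace of dimension $O(r^2)$, and an optimal experimental design detects what remains. Theorems~\ref{thm:lb} and~\ref{thm:ub} immediately give the following.

\begin{cor}[Instance optimality at low Kraus rank]\label{cor:instance}
If the Kraus rank $r$ of $\cN$ satisfies $r^2\log^3(2r)=O(d)$, then $Q(\cN,\eps)$ and $\Qna(\cN,\eps)$ are both
\[
\Theta\left(\frac d\eps+\frac{\kappa(\cN)\,d}{\eps^2}\right).
\]
\end{cor}

This answers the instance optimality question of~\cite{RAS} for these channels, in diamond distance and for coherent testers. For example, a unitary followed by a phase flip on one qubit with probability $p\le1/2$ has $\kappa=2p$, so its complexity is $\Theta(d/\eps+pd/\eps^2)$. An isometry with $m>d$ has complexity $\Theta(d/\eps^2)$, even when $m=d+1$.

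Theorem~\ref{thm:lb} is also tight for two families of larger Kraus rank.

\begin{restatable}[Erasure and pure state replacement channels]{thm}{special}\label{thm:special}
If $\cN$ is an erasure channel, then $Q(\cN,\eps)$ and $\Qna(\cN,\eps)$ are $\Theta(d/\eps)$. If $\cN(X)=\tr(X)\psi$ for a pure state $\psi$, then both are $\Theta(d/\eps^2)$.
\end{restatable}

Replacement channels exist in all dimensions, and $\kappa=1$ whenever $m$ does not divide $d$. Theorems~\ref{thm:lb} and~\ref{thm:special} therefore identify the strongest possible version of~\cite[Theorem 1.1]{RAS}.

\begin{cor}[The optimal universal lower bound]
For all $d\ge1$, $m\ge2$ and $0<\eps\le1$, minimizing over channels $\cN:\C^{d\times d}\to\C^{m\times m}$ gives
\[
\min_{\cN}Q(\cN,\eps)=
\begin{cases}
\Theta(d/\eps)&\text{if $m$ divides $d$,}\\
\Theta(d/\eps^2)&\text{otherwise.}
\end{cases}
\]
\end{cor}

Chen, Girardi, Oufkir, Yu and Zhang~\cite{CGO} found a related transition between $1/\eps$ and $1/\eps^2$ for \emph{tomography}. Their hard instances also perturb an isometry orthogonally to its range. Their bounds are for the worst channel of a given Kraus rank, whereas Theorem~\ref{thm:lb} applies to each channel separately.

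Finally, the lower bound of~\cite{GJD} shows that non-adaptive testers cannot avoid the $r^2$ term. For such testers, the rank condition in Corollary~\ref{cor:instance} is thus sharp up to its logarithmic factor.

\begin{restatable}[Tightness for non-adaptive testers]{cor}{sharpness}\label{cor:sharp}
For $5\le r\le d=m$, some channel $\cN$ of Kraus rank at most $r$ has $\Qna(\cN,\eps)=\Theta((d+r^2)/\eps^2)$.
\end{restatable}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|}
\hline
Target & Previous bound & This paper\\ \hline\hline
Every channel & $\Omega(\sqrt d/\eps)$ \cite{RAS} & $\Omega(d/\eps+\kappa d/\eps^2)$\\ \hline
Kraus rank $r$ & $O(d^2m/\eps^2)$ \cite{FFGO,BOW} & $O((d+r^2)/\eps^2)$\\ \hline
$r^2\log^3(2r)=O(d)$ & the two bounds above & $\Theta(d/\eps+\kappa d/\eps^2)$\\ \hline
Erasure & $\Theta(d/\eps)$ if $m=d$ \cite{CWZ} & $\Theta(d/\eps)$\\ \hline
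Pure state replacement & $\Omega(d/\eps)$ \cite{RAS} & $\Theta(d/\eps^2)$\\ \hline
\end{tabular}
\caption{Certification in diamond distance with ancillae and coherence. In the last column, the lower bounds allow adaptivity and the upper bounds do not use it.}
\end{table}

\subsection{Open problems}

\paragraph{High Kraus rank} Our bounds need not match when $r\gg\sqrt d$, and by~\cite{GJD} Theorem~\ref{thm:lb} is not tight for the completely depolarizing channel with large $m$. Which parameters of $\cN$ determine the complexity in this range? Can the logarithm in Theorem~\ref{thm:ub} be removed?

\paragraph{Efficiency} We count only queries. For which targets can the same bounds be achieved with $\mathrm{polylog}(dm)$ gates per query?

\section{Preliminaries}

Random variables are in boldface, logarithms are base $2$ unless indicated, and asymptotic notation hides universal constants.

\subsection{Quantum states and transformations}

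We write $\psi=\ket\psi\bra\psi$ for a unit vector $\ket\psi$, and $\norm\cdot_p$ for the Schatten $p$-norm. For a square matrix $Y$, let $\re Y=(Y+Y^\dagger)/2$ and $\im Y=(Y-Y^\dagger)/2i$. The input and output registers are $\reg A=\C^d$ and $\reg B=\C^m$. We often omit tensor factors of the identity.

An \emph{operation} is a map $\cM(X)=\sum_kM_kXM_k^\dagger$ with $\sum_kM_k^\dagger M_k\le I$. It is a channel if equality holds. Its \emph{Kraus rank} is the dimension of the span of the $M_k$, and its adjoint is $\cM^\dagger(Z)=\sum_kM_k^\dagger ZM_k$.

We use two standard facts about the diamond norm $\norm{\mathcal L}_\diamond=\max_{\norm X_1\le1}\norm{(\mathcal L\otimes\mathcal I)X}_1$; see~\cite[Chapter 3]{Wat}. For all superoperators $\mathcal L$ and matrices $Z,A_k,B_k$,
\begin{align}
\norm{\mathcal L^\dagger(Z)}_\infty&\le\norm{\mathcal L}_\diamond\norm Z_\infty,\label{eq:dual}\\
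\Big\|X\mapsto\sum_kA_kXB_k^\dagger\Big\|_\diamond&\le\Big\|\sum_kA_k^\dagger A_k\Big\|_\infty^{1/2}\Big\|\sum_kB_k^\dagger B_k\Big\|_\infty^{1/2}.\label{eq:cs}
\end{align}
Equality holds in~\eqref{eq:cs} if $A_k=B_k$ for all $k$.

\begin{lem}\label{lem:haar}
Let $H\in\C^{d\times d}$ be Hermitian, let $v=\norm H_2^2+(\tr H)^2$, and let $\bs\psi$ be a Haar random state. Then $\E[\tr(H\bs\psi)^2]=v/(d(d+1))$, and $|\tr(H\bs\psi)|\ge\norm H_2/(2d)$ with probability at least $1/96$.
\end{lem}
\begin{proof}
The operator $\E[\bs\psi^{\otimes t}]$ is the sum of the $t!$ permutation operators divided by $d(d+1)\cdots(d+t-1)$. Taking $t=2$ gives the first claim. A cycle of length $\ell$ contributes a factor $\tr H^\ell$, and $|\tr H^\ell|\le v^{\ell/2}$. Hence $\E[\tr(H\bs\psi)^4]\le24\,(\E[\tr(H\bs\psi)^2])^2$. By the Paley--Zygmund inequality, $\tr(H\bs\psi)^2$ is at least half its mean with probability at least $1/96$.
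\end{proof}

\subsection{Query models for channel testers}

We use the models of~\cite{RAS}. An adaptive tester alternates queries with arbitrary channels on the query register and an ancilla, and then measures. A non-adaptive tester applies all its queries in parallel to one joint state, and then measures. Both may be randomized.

A query to an operation $\cM$ means a query to the channel $X\mapsto\cM(X)\oplus(\tr X-\tr\cM(X))$. The extra output dimension flags failure.

Fix a target $\cN$. We say that a condition on $\cM$ can be \emph{detected} with $n$ queries if some non-adaptive $n$-query tester accepts $\cN$ and rejects every $\cM$ satisfying the condition, each with probability at least $2/3$. By repetition and majority vote, the cost of detecting a disjunction of $O(1)$ conditions is at most a constant times the sum of their costs.

\begin{lem}[{\cite[Theorem 1.4]{BOW}}]\label{lem:bow}
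In any dimension, $O(1/\gamma^2)$ copies each of two states $\tau$ and $\sigma$ suffice to distinguish $\tau=\sigma$ from $\norm{\tau-\sigma}_2\ge\gamma$ with probability at least $2/3$.
\end{lem}

\section{Lower bounds for every channel}

Fix an isometry $V:\reg A\to\reg{BE}$ with $\cN(X)=\tr_{\reg E}(VXV^\dagger)$. We choose $\reg E$ to contain a unit vector $\ket\bot$ that $V$ does not use, meaning $(I\otimes\bra\bot)V=0$. Let $P=VV^\dagger$.

\subsection{Tilting one input vector}

The next lemma adapts the argument of Regev and Schiff~\cite{RS}.

\begin{lem}\label{lem:tilt}
Let $0<\theta\le\pi/2$, let $\ket{\phi_1},\dots,\ket{\phi_k}\in\reg A$ be orthonormal, and let $\ket{\chi_1},\dots,\ket{\chi_k}\in\reg{BE}$ be unit vectors with $P\ket{\chi_j}=0$. For $|\omega|=1$, let $V_{j,\omega}$ be the isometry that agrees with $V$ on the orthogonal complement of $\ket{\phi_j}$ and satisfies
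\[
V_{j,\omega}\ket{\phi_j}=\cos\theta\,V\ket{\phi_j}+\omega\sin\theta\,\ket{\chi_j}.
\]
Let $\cM_{j,\omega}(X)=\tr_{\reg E}(V_{j,\omega}XV_{j,\omega}^\dagger)$. If $\norm{\cM_{j,\omega}-\cN}_\diamond\ge\eps$ for all $j$ and $\omega$, then $Q(\cN,\eps)\ge k/(18\sin^2\theta)$.
\end{lem}
\begin{proof}
Purify a correct $n$-query tester, including its randomness. It then alternates fixed isometries with queries, each of which creates a fresh copy of $\reg E$, and it accepts according to a projection $\Pi$. For any linear map $K:\reg A\to\reg{BE}$, let $\eta(K)$ be the final vector when every query applies $K$.

Put $c=\cos\theta$ and $D_j=I-(1-c)\phi_j$, so that $V_{j,\omega}=VD_j+\omega\sin\theta\ket{\chi_j}\bra{\phi_j}$. Then $\eta(V_{j,\omega})$ is a polynomial in $\omega$ with constant term $\eta(VD_j)$. For a uniformly random phase $\bs\omega$, convexity gives
\[
\norm{\Pi\eta(VD_j)}^2=\norm{\E\Pi\eta(V_{j,\bs\omega})}^2\le\E\norm{\Pi\eta(V_{j,\bs\omega})}^2\le1/3.
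\]
Since $\norm{\Pi\eta(V)}^2\ge2/3$, it follows that for every $j$,
\begin{equation}\label{eq:far}
\norm{\eta(VD_j)-\eta(V)}^2\ge\big(\sqrt{2/3}-\sqrt{1/3}\big)^2>1/18.
\end{equation}

Now let $x$ and $y$ be the vectors just before some query in the runs with $VD_j$ and $V$ respectively. Let $a=\phi_jx$ and $b=\phi_jy$. The query increases the squared distance between the runs by
\begin{align*}
\norm{D_jx-y}^2-\norm{x-y}^2&=\norm{ca-b}^2-\norm{a-b}^2\\
&\le-(1-c^2)\norm a^2+2(1-c)\norm a\norm b\\
&\le\frac{1-c}{1+c}\norm b^2&&\text{maximizing over $\norm a$}\\
&\le\sin^2\theta\,\norm{\phi_jy}^2.
\end{align*}
The unit vector $y$ does not depend on $j$, so these increments sum over $j$ to at most $\sin^2\theta$. The fixed isometries preserve distances. Therefore $\sum_j\norm{\eta(VD_j)-\eta(V)}^2\le n\sin^2\theta$, and~\eqref{eq:far} finishes the proof.
\end{proof}

\subsection{Channels that hide every tilt are close to erasure channels}

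The first-order effect of a tilt on the channel is governed by
\[
\mu=\max\big\{\norm{(I-P)(Z\otimes I_{\reg E})V}_\infty:\ Z=Z^\dagger\in\C^{m\times m},\ \norm Z_\infty\le1\big\}\le1.
\]
We bound $\mu$ from below by an averaging argument that is standard in the perturbation theory of operator algebras; see for example~\cite{Chr}.

\begin{lem}\label{lem:rigid}
It holds that $\kappa(\cN)\le48\mu^2$.
\end{lem}
\begin{proof}
Since $\kappa(\cN)\le1$, we may assume $\mu<1/4$. For a Hermitian contraction $Z$, the commutator $[P,Z\otimes I]$ is block off-diagonal with respect to $P$, and both blocks have norm at most $\mu$. Splitting a unitary $U$ on $\reg B$ into $\re U$ and $\im U$ gives $\norm{[P,U\otimes I]}_\infty\le2\mu$. The Haar average of $(U\otimes I)P(U\otimes I)^\dagger$ has the form $I\otimes T$ with $T$ Hermitian, so $\norm{P-I\otimes T}_\infty\le2\mu$.

Every eigenvalue of $T$ is therefore within $2\mu<1/2$ of $0$ or $1$. Rounding the eigenvalues gives a projection $S$ on $\reg E$ with
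\[
\norm{P-I\otimes S}_\infty\le4\mu<1.
\]
Projections at distance less than $1$ have equal rank. Thus $d=m\dim\reg F$, where $\reg F$ is the range of $S$.

Let $V_0=(I\otimes S)V$ and $V_1=V-V_0=(P-I\otimes S)V$, so that $\norm{V_1}_\infty\le4\mu$. The matrix $V_0^\dagger V_0=I-V_1^\dagger V_1$ is invertible. Hence $V_0=W(I-V_1^\dagger V_1)^{1/2}$ for an isometry $W:\reg A\to\reg{BF}$, which is unitary because the dimensions agree. Moreover $\norm{V_0-W}_\infty\le\norm{V_1}_\infty^2\le16\mu^2$.

The maps $V_0$ and $V_1$ use orthogonal subspaces of $\reg E$, so $\cN(X)=\tr_{\reg E}(V_0XV_0^\dagger)+\tr_{\reg E}(V_1XV_1^\dagger)$. By~\eqref{eq:cs}, the distance from $\cN$ to the erasure channel $X\mapsto\tr_{\reg F}(WXW^\dagger)$ is at most $2\cdot16\mu^2+16\mu^2$.
\end{proof}

\subsection{Proof of the lower bound}

\mainlb*

\begin{proof}
For the first bound, let $\ket{\phi_1},\dots,\ket{\phi_d}$ be an orthonormal basis. As in~\cite{RAS}, let $\ket{\psi_j}$ be an eigenvector of $\cN(\phi_j)$ with the smallest eigenvalue. Take $\ket{\chi_j}=\ket{\psi_j}\ket\bot$ and $\sin^2\theta=\eps$. Then $\cM_{j,\omega}(\phi_j)=(1-\eps)\cN(\phi_j)+\eps\psi_j$, so
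\[
\norm{\cM_{j,\omega}-\cN}_\diamond\ge\eps\norm{\psi_j-\cN(\phi_j)}_1\ge2\eps(1-1/m)\ge\eps.
\]
Lemma~\ref{lem:tilt} gives $Q(\cN,\eps)\ge d/(18\eps)$.

For the second bound, by Lemma~\ref{lem:rigid} it suffices to prove that
\begin{equation}\label{eq:mu}
Q(\cN,\eps)\ge d\mu^2/(144\eps^2).
\end{equation}
This follows from the first bound if $\eps>\mu^2/4$. So assume $\eps\le\mu^2/4$, and set $\sin\theta=2\eps/\mu\le\mu/2$. By the definition of $\mu$, there are a Hermitian contraction $Z$ and unit vectors $\ket u$ and $\ket\chi$ such that $P\ket\chi=0$ and $V^\dagger(Z\otimes I)\ket\chi=\mu\ket u$.

Suppose $d\ge2$. Let $\ket{\phi_1},\dots,\ket{\phi_{d-1}}$ be orthonormal and orthogonal to $\ket u$, and let $\ket{\chi_j}=\ket\chi$ for all $j$. Since $V_{j,\omega}\ket u=V\ket u$,
\[
\bra u(\cM_{j,\omega}^\dagger-\cN^\dagger)(Z)\ket{\phi_j}=\omega\mu\sin\theta-(1-\cos\theta)\bra u\cN^\dagger(Z)\ket{\phi_j}.
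\]
This has modulus at least $\mu\sin\theta-\sin^2\theta\ge\eps$. By~\eqref{eq:dual} and Lemma~\ref{lem:tilt}, $Q(\cN,\eps)\ge(d-1)\mu^2/(72\eps^2)$, which implies~\eqref{eq:mu}.

If $d=1$, then $V$ is a unit vector $\ket v$, and we choose the phase of $\ket\chi$ so that $\bra vZ\ket\chi=\mu$. Replacing $\ket v$ with $\cos\theta\ket v+\sin\theta\ket\chi$ raises the expectation of $Z$ by at least
\[
2\mu\sin\theta\cos\theta-2\sin^2\theta\ge(\sqrt3-1)\mu\sin\theta\ge\eps.
\]
A correct $n$-query tester therefore distinguishes $n$ copies of these two vectors. Hence $1/3\le\sqrt{1-\cos^{2n}\theta}\le\sqrt n\sin\theta$, which again implies~\eqref{eq:mu}.
\end{proof}

\section{Upper bounds in terms of Kraus rank}

We work with operations in this section, because Section~\ref{sec:near} needs the savings available when the target has small norm.

\subsection{Two ingredients}

\begin{lem}\label{lem:sub}
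Let $\sigma\ge0$ be known, with $\tr\sigma\le p\le1$, and let $0<\gamma\le1$. Then $O((p+\gamma)/\gamma^2)$ copies of a state $\tau\oplus(1-\tr\tau)$ suffice to distinguish $\tau=\sigma$ from $\norm{\tau-\sigma}_2\ge\gamma$ with probability at least $2/3$.
\end{lem}
\begin{proof}
If $p+\gamma>1/4$, use Lemma~\ref{lem:bow} directly. Otherwise let $N=\lfloor1/(2p+2\gamma)\rfloor$, $t=\tr\tau$ and $t_0=\tr\sigma$. Measure the flags of $N$ copies and keep the first copy that did not fail, reporting failure if there is none. The resulting state is $g(t)\tau\oplus(1-t)^N$, where $g(t)=\sum_{j<N}(1-t)^j$. On $[0,p+\gamma]$ we have $g\ge N/2$ and $|g'|\le N^2/2$, and $(1-t)^N$ decreases at rate at least $N/2$.

Suppose $\norm{\tau-\sigma}_2\ge\gamma$. If $|t-t_0|\ge\gamma$, then by monotonicity $|(1-t)^N-(1-t_0)^N|\ge N\gamma/2$. Otherwise $t\le p+\gamma$, and
\[
\norm{g(t)\tau-g(t_0)\sigma}_2\ge N\gamma/2-N^2\gamma p/2\ge N\gamma/4.
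\]
So Lemma~\ref{lem:bow} needs $O(1/(N\gamma)^2)$ of the new states, which cost $O(1/(N\gamma^2))$ original copies.
\end{proof}

A positive definite density matrix $\rho$ on $\reg A$ defines an inner product $\langle K,K'\rangle_\rho=\tr(K^\dagger K'\rho)$ on $\C^{m\times d}$. We choose $\rho$ by the determinant maximization of Kiefer and Wolfowitz~\cite{KW}.

\begin{lem}\label{lem:design}
For every $r$-dimensional subspace $\KK\subseteq\C^{m\times d}$, there are a density matrix $\rho\ge I/(2d)$ and a $\langle\cdot,\cdot\rangle_\rho$-orthonormal basis $K_1,\dots,K_r$ of $\KK$ such that $\sum_jK_j^\dagger K_j\le2rI$.
\end{lem}
\begin{proof}
Among the matrices $\rho=(\tau+I/d)/2$ with $\tau$ a density matrix, maximize the Gram determinant of a fixed basis of $\KK$. A change of basis multiplies this determinant by a constant, so we may take the basis $K_1,\dots,K_r$ to be orthonormal at the maximizer. Let $S=\sum_jK_j^\dagger K_j$. Moving $\tau$ toward another density matrix $\tau'$ changes the determinant at rate $\frac12\tr(S(\tau'-\tau))$, which must be nonpositive. Hence $\norm S_\infty\le\tr(S\tau)\le2\tr(S\rho)=2r$.
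\end{proof}

\subsection{Certifying an operation}

Let $\KK$ be a subspace containing the Kraus operators of $\cN$, and let $\rho$ be a positive definite density matrix. Decompose the Kraus operators of $\cM$ orthogonally with respect to $\langle\cdot,\cdot\rangle_\rho$:
\begin{equation}\label{eq:split}
M_k=M_k'+M_k'',\qquad M_k'\in\KK,\quad M_k''\perp\KK,\qquad\Xi=\sum_k(M_k'')^\dagger M_k''.
\end{equation}
If $\ket\rho$ purifies $\rho$, then $K\mapsto K\ket\rho$ preserves this inner product. Apply $\cM$ to $\ket\rho$ and measure whether the output lies in $\KK\ket\rho$. The probability that the operation succeeds and its output lies outside this subspace is $\tr(\rho\Xi)$, which vanishes if $\cM=\cN$. Thus, for $0<q\le1$,
\begin{equation}\label{eq:leak}
\text{the condition $\tr(\rho\Xi)\ge q$ can be detected with $O(1/q)$ queries.}
\end{equation}

\begin{lem}\label{lem:op}
Let $\cN$ be an operation of Kraus rank $r\ge0$ with $\norm\cN_\diamond\le p\le1$. For operations $\cM$, the condition $\norm{\cM-\cN}_\diamond\ge\eps$ can be detected with $O((d+r^2)(p+\eps)/\eps^2)$ queries.
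\end{lem}
\begin{proof}
Let $\KK$ be the span of the Kraus operators of $\cN$, and take $\rho$ and $K_j$ from Lemma~\ref{lem:design}. Let $\cM'$ be the map with Kraus operators $M_k'$. Put $a=\norm{\cM'-\cN}_\diamond$ and $b=\norm\Xi_\infty$. Since $\norm{\cM'}_\diamond\le p+a$, inequality~\eqref{eq:cs} gives
\[
\norm{\cM-\cN}_\diamond\le a+b+2\sqrt{(p+a)b}.
\]
If the left side is at least $\eps$, then $b\ge\eps^2/(16(p+\eps))$ or $a\ge\eps/4$. Because $b\le\tr\Xi\le2d\tr(\rho\Xi)$, the first condition can be detected with $O(d(p+\eps)/\eps^2)$ queries by~\eqref{eq:leak}.

The second condition requires $r\ge1$. Let $\tau$ and $\sigma$ be the unnormalized outputs of $\cM$ and $\cN$ on $\ket\rho$. Let $Y$ be the compression of $\tau-\sigma$ to $\KK\ket\rho$, written in the orthonormal basis $K_j\ket\rho$. Then $(\cM'-\cN)(X)=\sum_{i,j}Y_{ij}K_iXK_j^\dagger$, so by~\eqref{eq:cs},
\[
a\le\norm Y_\infty\Big\|\sum_jK_j^\dagger K_j\Big\|_\infty\le2r\norm{\tau-\sigma}_2.
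\]
Lemma~\ref{lem:sub} with $\gamma=\eps/(8r)$ therefore detects $a\ge\eps/4$ with $O(r^2p/\eps^2+r/\eps)$ queries.
\end{proof}

\rankub*
\begin{proof}
Take $p=1$ in Lemma~\ref{lem:op}.
\end{proof}

\sharpness*
\begin{proof}
Let $k=\lfloor(r-1)/2\rfloor\ge2$, and let $\mathcal D$ be the completely depolarizing channel from dimension $k$ to dimension $2$. By~\cite[Theorem 1]{GJD}, $\Qna(\mathcal D,\eps)=\Omega(k^2/\eps^2)$.

For a channel $\mathcal P$ with the dimensions of $\mathcal D$, define a channel on $\C^k\oplus\C^{d-k}$ by $\hat{\mathcal P}(X)=\mathcal P(X_{11})\oplus X_{22}$, with the qubit output embedded in $\C^k$. This construction preserves diamond distances. Parallel queries to $\hat{\mathcal P}$ can be simulated by equally many parallel queries to $\mathcal P$, so $\Qna(\hat{\mathcal D},\eps)=\Omega(r^2/\eps^2)$.

The channel $\hat{\mathcal D}$ has Kraus rank $2k+1\le r$. It sends two orthogonal states to the same state, so it is at distance at least $1$ from every unitary channel and $\kappa(\hat{\mathcal D})=1$. Now apply Theorems~\ref{thm:lb} and~\ref{thm:rank}.
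\end{proof}

\section{Upper bounds near erasure channels}\label{sec:near}

\subsection{Testing an overlap}

An \emph{overlap} is a function of a channel of the form
\[
z(\cM)=\sum_k\bra{\xi_0}M_k^\dagger UM_k\ket{\xi_1},
\]
where $\ket{\xi_0},\ket{\xi_1}\in\reg{AR}$ are unit vectors, $U$ is a unitary on $\reg{BR}$, and $\reg R$ is an ancilla. Note that $|z(\cM)|\le1$. The following test amplifies an overlap at geometrically spaced scales, as in~\cite{HKOT,CWZ}.

\begin{lem}\label{lem:overlap}
Let $z$ be an overlap with $|1-z(\cN)|\le p\le1$, and let $0<s\le2$ and $0<\delta\le1/3$. The condition $|z(\cM)-z(\cN)|\ge s$ can be detected, with both error probabilities at most $\delta$, using $O((p+s)\log(1/\delta)/s^2)$ queries.
\end{lem}
\begin{proof}
Write $z=z(\cM)$ and $z_0=z(\cN)$. Prepare $(\ket0\ket{\xi_0}^{\otimes t}+\ket1\ket{\xi_1}^{\otimes t})/\sqrt2$, query each copy of $\reg A$, and apply $U^{\otimes t}$ controlled on the first qubit. The $(1,0)$ entry of the state of that qubit is $z^t/2$. So $O(\log(1/\delta')/\alpha^2)$ runs estimate $z^t$ to within $\alpha\le1$, except with probability $\delta'$.

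For each $j\ge0$ with $s_j=2^js\le2$, let $t_j=\lceil1/(2p+4s_j)\rceil$. Estimate $z^{t_j}$ to within $t_js_j/5$ with failure probability $2^{-j-1}\delta$. Reject if some estimate differs from $z_0^{t_j}$ by at least $t_js_j/4$. The total number of queries is
\[
\sum_jO\big((j+\log(1/\delta))(p+s_j)/s_j^2\big)=O\big((p+s)\log(1/\delta)/s^2\big).
\]

Assume that all estimates are accurate. If $z=z_0$, we accept. If $|z-z_0|\ge s$, choose $j$ with $s_j\le|z-z_0|\le2s_j$ and put $t=t_j$. Each product $z^\ell z_0^{t-1-\ell}$ is within $(t-1)(p+2s_j)\le1/2$ of $1$. Hence
\[
|z^t-z_0^t|=|z-z_0|\Big|\sum_{\ell<t}z^\ell z_0^{t-1-\ell}\Big|\ge ts_j/2,
\]
and we reject.
\end{proof}

\subsection{The dissipative and Hamiltonian parts}\label{sec:parts}

In Sections~\ref{sec:parts}--\ref{sec:inside}, $\cN$ has Kraus rank $r$ and $\kappa=\kappa(\cN)<1$. After changing the input basis, we may assume that $\reg A=\reg{BF}$ and $\norm{\cN-\tr_{\reg F}}_\diamond=\kappa$.

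Let $\bs U$ be uniform over the $m^2$ Weyl operators on $\reg B$, so that $\E[\bs U^\dagger Y\bs U]=\tr(Y)I/m$. For $K:\reg{BF}\to\reg B$, let
\[
\pi(K)=\E[\bs U^\dagger K(\bs U\otimes I)].
\]
Then $\pi$ is a projection onto the space $\KK_0=\{I_{\reg B}\otimes\bra a:\ket a\in\reg F\}$. For a channel $\cM$ with Kraus operators $M_k$, write $P_k=\pi(M_k)$ and define
\[
\cM^\circ(X)=\sum_k(M_k-P_k)X(M_k-P_k)^\dagger,\qquad
\Lambda_\cM=\sum_kP_k^\dagger M_k=\E[(\bs U^\dagger\otimes I)\cM^\dagger(\bs U)].
\]
Let $H=\im(\Lambda_\cM-\Lambda_\cN)$, so that $\norm H_\infty\le2$. The decomposition in the next proof is modelled on the canonical form of a Lindbladian~\cite{GKS}.

\begin{lem}\label{lem:parts}
The following hold for all channels $\cM$.
\begin{enumerate}
\item[(i)] $\norm{\cM-\cN}_\diamond\le2\norm{\cM^\circ-\cN^\circ}_\diamond+2\norm H_\infty$.
\item[(ii)] The map $\cM^\circ/4$ is an operation that can be implemented with one query to $\cM$. The map $\cN^\circ/4$ has Kraus rank at most $r$ and diamond norm at most $\kappa$.
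\item[(iii)] For every pure state $\psi$ on $\reg A$, the function $z_\psi(\cM)=\tr(\Lambda_\cM\psi)$ is an overlap. It satisfies $|1-z_\psi(\cN)|\le\kappa$ and $|z_\psi(\cM)-z_\psi(\cN)|\ge|\tr(H\psi)|$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Expanding the definition of $\cM^\circ$ gives
\[
\cM(X)=\cM^\circ(X)+\sum_k\big(M_kXP_k^\dagger+P_kXM_k^\dagger-P_kXP_k^\dagger\big).
\]
Since $P_k\in\KK_0$, we have $YP_k^\dagger=\tr_{\reg F}(P_k^\dagger Y)$ for every $Y:\reg A\to\reg B$. Also $\Theta=\sum_kP_k^\dagger P_k$ acts only on $\reg F$, so $\tr_{\reg F}(\Theta X)=\tr_{\reg F}(X\Theta)$. Therefore
\[
\cM(X)=\cM^\circ(X)+\tr_{\reg F}\big(i[\im\Lambda_\cM,X]+R_\cM X+XR_\cM\big),\qquad R_\cM=\re\Lambda_\cM-\Theta/2.
\]
Trace preservation forces $2R_\cM=I-(\cM^\circ)^\dagger(I)$. By~\eqref{eq:dual}, $2\norm{R_\cM-R_\cN}_\infty\le\norm{\cM^\circ-\cN^\circ}_\diamond$. Subtracting the formulas for $\cM$ and $\cN$ proves (i).

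(ii) We use the linear combination technique of~\cite{CW}. Take a control register with basis vectors $\ket*$ and $\ket U$, for $U$ a Weyl operator, and let $\ket{c_\pm}=(\ket*\pm\frac1m\sum_U\ket U)/\sqrt2$. Prepare $\ket{c_+}$. Controlled on $\ket U$, apply $U\otimes I$ before the query and $U^\dagger$ after it; the query itself is not controlled. Declare success if the control register is then found in state $\ket{c_-}$. The resulting Kraus operators are $(M_k-P_k)/2$.

This procedure composes the query with fixed operations, so it cannot increase diamond distances. It sends $\tr_{\reg F}$ to zero, so $\norm{\cN^\circ/4}_\diamond\le\kappa$. It acts linearly on Kraus operators, so it cannot increase Kraus rank.

(iii) In the definition of an overlap, take $\ket{\xi_1}=\frac1m\sum_U\ket\psi\ket U$, $\ket{\xi_0}=\frac1m\sum_U(U\otimes I)\ket\psi\ket U$, and the unitary $\sum_UU\otimes\ket U\bra U$. This gives $z_\psi$. Since $\Lambda_{\tr_{\reg F}}=I$, inequality~\eqref{eq:dual} gives $\norm{\Lambda_\cN-I}_\infty\le\kappa$. Finally, $\tr(H\psi)$ is the imaginary part of $z_\psi(\cM)-z_\psi(\cN)$.
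\end{proof}

For the next two subsections, let $\KK$ be the span of $\KK_0$ and the Kraus operators of $\cN$. Trace preservation implies $d\le mr$, so $\dim\KK\le d/m+r\le2r$. Let $\Sp$ be the real space of Hermitian matrices in $\operatorname{span}\{K^\dagger K':K,K'\in\KK\}$. It contains $I$, and its dimension $D$ is at most $4r^2$. For Hermitian $Y$, write $Y^\perp$ for the component of $Y$ orthogonal to $\Sp$ in the Hilbert--Schmidt inner product.

\subsection{Detecting the Hamiltonian outside \texorpdfstring{$\Sp$}{S}}

A nonzero Hermitian matrix orthogonal to $\Sp$ defines a two-dimensional code that corrects every error in $\KK$. This construction comes from error-corrected metrology~\cite{ZZPJ,ZJ}, where the direction of the Hamiltonian is known. Here it is unknown, so we choose the code at random.

\begin{lem}\label{lem:outside}
The condition ``$\norm{\cM^\circ-\cN^\circ}_\diamond\le\eps/4$ and $\norm{H^\perp}_2\ge\eps/8$'' can be detected with $O((d+r^2)(\kappa+\eps)/\eps^2)$ queries.
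\end{lem}
\begin{proof}
\emph{The random code.} Let $\bs W=\bs\psi^\perp$ for a Haar random state $\bs\psi$. Summing the second moment in Lemma~\ref{lem:haar} over an orthonormal basis of $\Sp$ gives $\E\norm{\bs\psi-\bs W}_2^2=(D+d)/(d(d+1))$. Since $\norm{\bs W}_1\le1+\sqrt d\norm{\bs\psi-\bs W}_2$,
\begin{equation}\label{eq:beta}
\E\norm{\bs W}_1^2\le\beta^2,\qquad\text{where }\beta=\sqrt{4+2D/d}\text{ satisfies }d\beta\le2d+D.
\end{equation}

Fix a nonzero value $W$ of $\bs W$. It is traceless, so its positive and negative parts $W_+$ and $W_-$ both have trace $w=\norm W_1/2$. Let $\ket{\xi_1},\ket{\xi_0}\in\reg{AR}$ purify $W_+/w$ and $W_-/w$ respectively. For $K,K'\in\KK$ we have $\tr(K^\dagger K'W)=0$, that is, $\bra{\xi_1}K^\dagger K'\ket{\xi_1}=\bra{\xi_0}K^\dagger K'\ket{\xi_0}$. Hence some unitary $U$ on $\reg{BR}$ satisfies
\begin{equation}\label{eq:code}
UK\ket{\xi_1}=K\ket{\xi_0}\qquad\text{for all }K\in\KK.
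\end{equation}
Let $z_W$ be the overlap defined by $\ket{\xi_0}$, $\ket{\xi_1}$ and $U$. By~\eqref{eq:code}, $z_W(\cN)=1$.

\emph{Ruling out leakage from $\KK$.} Write $|W|=W_++W_-$. By~\eqref{eq:beta} there is a density matrix $\rho\ge\frac12(I/d+\E|\bs W|/\beta)$. Decompose the $M_k$ as in~\eqref{eq:split}, using this $\rho$ and our space $\KK$, and let
\[
q=\frac{10^{-5}\eps^2}{d\beta(\kappa+\eps)}.
\]
By~\eqref{eq:leak} and~\eqref{eq:beta}, the condition $\tr(\rho\Xi)\ge q$ can be detected within the claimed number of queries. It remains to handle channels that satisfy the condition of the lemma and have $\tr(\rho\Xi)<q$. For these,
\begin{equation}\label{eq:xi}
\tr\Xi\le2dq,\qquad\E\tr(|\bs W|\,\Xi)\le2\beta q\le2\cdot10^{-5}\eps/d.
\end{equation}

\emph{The signal.} Let $\Gamma=\sum_k(M_k')^\dagger M_k''$ and $Y=\sum_k(M_k-P_k)^\dagger M_k''$. Then
\[
\Lambda_\cM=\sum_kP_k^\dagger M_k'+\Gamma+\Xi-Y.
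\]
The imaginary parts of $\sum_kP_k^\dagger M_k'$ and $\Lambda_\cN$ lie in $\Sp$, and $\Xi$ is Hermitian. So $H^\perp=(\im\Gamma)^\perp-(\im Y)^\perp$. Moreover $\norm{\cM^\circ}_\diamond\le4\kappa+\eps/4$ by Lemma~\ref{lem:parts}(ii), and thus
\[
\norm Y_2^2\le\norm{\cM^\circ}_\diamond\tr\Xi\le4(\kappa+\eps)\cdot2dq\le(\eps/16)^2.
\]
It follows that $\norm{(\im\Gamma)^\perp}_2\ge\eps/16$.

Next, substitute $M_k=M_k'+M_k''$ in $z_W(\cM)$ and apply~\eqref{eq:code} to each $M_k'$:
\[
z_W(\cM)=\bra{\xi_1}\Big(\sum_k(M_k')^\dagger M_k'+\Gamma\Big)\ket{\xi_1}+\bra{\xi_0}\Gamma^\dagger\ket{\xi_0}+\sum_k\bra{\xi_0}(M_k'')^\dagger UM_k''\ket{\xi_1}.
\]
The first two terms together have imaginary part $\tr(W\im\Gamma)/w$. By Cauchy--Schwarz and AM--GM, the last term has modulus at most $\tr(|W|\,\Xi)/(2w)$. Therefore
\begin{equation}\label{eq:signal}
|z_W(\cM)-1|\ge\frac{2|\tr(W\im\Gamma)|-\tr(|W|\,\Xi)}{\norm W_1}.
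\end{equation}

Now $\tr(\bs W\im\Gamma)=\tr(\bs\psi(\im\Gamma)^\perp)$. By Lemma~\ref{lem:haar}, this has modulus at least $\eps/(32d)$ with probability at least $1/96$. By Markov's inequality, \eqref{eq:beta} and~\eqref{eq:xi}, each of the events $\norm{\bs W}_1>20\beta$ and $\tr(|\bs W|\,\Xi)>\eps/(32d)$ has probability at most $1/400$. So with probability at least $1/200$, we have $\bs W\ne0$ and the right side of~\eqref{eq:signal} is at least $s=\eps/(640d\beta)$.

Sample a large constant number of matrices $\bs W$. For each nonzero one, apply Lemma~\ref{lem:overlap} to $z_{\bs W}$ with $p=0$, this $s$, and a small enough constant $\delta$. Reject if any run rejects. This uses $O(d\beta/\eps)=O((d+r^2)/\eps)$ queries.
\end{proof}

\subsection{Detecting the Hamiltonian near \texorpdfstring{$\Sp$}{S}}\label{sec:inside}

We need a regularized form of the Kiefer--Wolfowitz argument, since $H$ need not lie exactly in $\Sp$.

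\begin{lem}\label{lem:design2}
There is a distribution $\nu$ on pure states such that every Hermitian $Y\in\C^{d\times d}$ satisfies
\[
\norm Y_\infty^2\le2\norm{Y^\perp}_2^2+2D\,\E_{\bs\psi\sim\nu}[\tr(Y\bs\psi)^2].
\]
\end{lem}
\begin{proof}
Work in the $d^2$-dimensional real space of Hermitian matrices, with inner product $(X,Y)=\tr(XY)$. Write $\operatorname{Tr}$ for the trace of an operator on this space. Given $\nu$, define
\[
C(Y)=\E_{\bs\psi\sim\nu}[(\bs\psi,Y)\bs\psi],\qquad G(Y)=Y^\perp+D\,C(Y).
\]
Both operators are positive semidefinite, and $\operatorname{Tr}C=1$. The possible operators $C$ form a compact convex set, so we may choose $\nu$ to maximize $\det G$. The maximum is positive, because the Haar measure gives a positive definite $C$. Moving $\nu$ toward a point mass cannot increase the determinant, so
\[
(\psi,G^{-1}\psi)\le\operatorname{Tr}(G^{-1}C)\qquad\text{for every pure state }\psi.
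\]

Let $e$ range over an orthonormal basis of the orthogonal complement of $\Sp$. Since $G^{-1}\ge2-G$,
\[
D\operatorname{Tr}(G^{-1}C)=d^2-\sum_e(e,G^{-1}e)\le d^2-\sum_e\big(1-D\,(e,Ce)\big)\le2D.
\]
By Cauchy--Schwarz, $(\psi,Y)^2\le(\psi,G^{-1}\psi)(Y,GY)\le2(Y,GY)$. Maximizing over $\psi$ proves the lemma.
\end{proof}

We turn this second moment bound into a test by dyadic bucketing, as in the ancilla-free tester of~\cite{RAS}.

\begin{lem}\label{lem:inside}
The condition ``$\norm H_\infty\ge\eps/4$ and $\norm{H^\perp}_2\le\eps/8$'' can be detected with $O(r^2\log^3(2r)(\kappa+\eps)/\eps^2)$ queries.
\end{lem}
\begin{proof}
Let $L=\lceil\log_4(32D)\rceil$, and let $n_\ell=\lceil640DL/4^\ell\rceil$ for $1\le\ell\le L$. Since $4^L<128D$, we have $n_\ell=O(DL/4^\ell)$. For $j\ge0$, let $h_j=2^j\eps/4$ and $\delta_j=2^{-j}/(100\sum_\ell n_\ell)$. The test is Algorithm~\ref{alg}. All its samples can be drawn in advance, so it is non-adaptive.

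\begin{algorithm}[ht]
\caption{Detecting a Hamiltonian near $\Sp$}\label{alg}
\begin{algorithmic}[1]
\For{all $j\ge0$ with $h_j\le2$, and all $1\le\ell\le L$}
\For{$n_\ell$ times}
\State Sample $\bs\psi$ from the distribution $\nu$ of Lemma~\ref{lem:design2}.
\State Run the test of Lemma~\ref{lem:overlap} on $z_{\bs\psi}$, with $p=\kappa$, $s=2^{1-\ell}h_j$ and $\delta=\delta_j$.
\EndFor
\EndFor
\State \textbf{Reject} if some run rejected, and otherwise \textbf{accept}.
\end{algorithmic}
\end{algorithm}

The pair $(j,\ell)$ uses $O(DL(L+j)(\kappa+h_j)/h_j^2)$ queries. The total is $O(DL^3(\kappa+\eps)/\eps^2)$, as claimed. If $\cM=\cN$, a union bound shows that the test rejects with probability at most $1/50$.

Suppose the condition holds. Choose $h=h_j$ with $h\le\norm H_\infty\le2h$, and let $\bs x=|\tr(H\bs\psi)|\le2h$ for $\bs\psi\sim\nu$. Since $\norm{H^\perp}_2\le h/2$, Lemma~\ref{lem:design2} gives
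\[
\frac{h^2}{4D}\le\E[\bs x^2]\le\frac{4h^2}{4^L}+\sum_{\ell=1}^L\frac{16h^2}{4^\ell}\Pr(\bs x>2^{1-\ell}h).
\]
The first term on the right is at most $h^2/(8D)$. So some $\ell$ has $\Pr(\bs x>2^{1-\ell}h)\ge4^\ell/(128DL)$. Except with probability $e^{-5}$, one of the $n_\ell$ samples for this pair $(j,\ell)$ exceeds the threshold. By Lemma~\ref{lem:parts}(iii), its run rejects with probability at least $0.99$.
\end{proof}

\subsection{Proofs of the remaining theorems}

\mainub*

\begin{proof}
If $\kappa(\cN)=1$, use Theorem~\ref{thm:rank}. Otherwise, suppose $\norm{\cM-\cN}_\diamond\ge\eps$. By Lemma~\ref{lem:parts}(i), at least one of the following holds:
\begin{enumerate}
\item $\norm{\cM^\circ-\cN^\circ}_\diamond\ge\eps/4$;
\item $\norm{\cM^\circ-\cN^\circ}_\diamond\le\eps/4$ and $\norm{H^\perp}_2\ge\eps/8$;
\item $\norm H_\infty\ge\eps/4$ and $\norm{H^\perp}_2\le\eps/8$.
\end{enumerate}
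By Lemma~\ref{lem:parts}(ii), we can apply Lemma~\ref{lem:op} to $\cM^\circ/4$ and $\cN^\circ/4$, with $p=\kappa$ and distance $\eps/16$. This detects the first condition with $O((d+r^2)(\kappa+\eps)/\eps^2)$ queries. Lemmas~\ref{lem:outside} and~\ref{lem:inside} detect the other two.
\end{proof}

\special*

\begin{proof}
An erasure channel has two orthogonal outputs, so every replacement channel has $\kappa=1$. Both lower bounds therefore follow from Theorem~\ref{thm:lb}.

Let $\cN$ be an erasure channel, so that $\kappa=0$ and $\cN^\circ=0$. If $\norm{\cM-\cN}_\diamond\ge\eps$, then Lemma~\ref{lem:parts}(i) gives $\norm{\cM^\circ}_\diamond\ge\eps/4$ or $\norm H_2\ge\eps/4$. Lemma~\ref{lem:op}, applied to $\cM^\circ/4$ with $r=p=0$, detects the first condition with $O(d/\eps)$ queries. Under the second condition, a Haar random $\bs\psi$ has $|\tr(H\bs\psi)|\ge\eps/(8d)$ with probability at least $1/96$, by Lemma~\ref{lem:haar}. Applying Lemma~\ref{lem:overlap} to $z_{\bs\psi}$ with $p=0$, for a constant number of samples, detects it with $O(d/\eps)$ queries.

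Finally, let $\cN(X)=\tr(X)\psi$. We use the test of~\cite{RAS}, which measures whether $\cM(I/d)$ is in state $\psi$. Let $q$ be the probability that it is not, so $q=0$ if $\cM=\cN$. The positive semidefinite matrix $\cM^\dagger(I-\psi)$ has trace $dq$. Hence every output state $\tau$ of $\cM\otimes\mathcal I_{\reg R}$ satisfies $\tr(\tau_{\reg B}\psi)\ge1-dq$. As shown in~\cite{RAS}, the gentle measurement lemma implies
\[
\norm{\tau-\psi\otimes\tau_{\reg R}}_1\le4\sqrt{1-\tr(\tau_{\reg B}\psi)}.
\]
Here $\psi\otimes\tau_{\reg R}$ is the output of $\cN\otimes\mathcal I_{\reg R}$ on the same input, so $\norm{\cM-\cN}_\diamond\le4\sqrt{dq}$. If this distance is at least $\eps$, then $q\ge\eps^2/(16d)$, and $O(d/\eps^2)$ repetitions suffice.
\end{proof}

\end{document}
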